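# Exact Noise and Constraint Conditions for Projected Stochastic Approximation of Strongly Monotone Variational Inequalities in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study projected stochastic approximation for a variational inequality in a Hilbert space. The map is strongly monotone with linear growth, and the steps vanish and are not summable. Hawks, Jadamba, Khan, Sama, and Yang proved almost sure convergence under summability conditions on the conditional bias and variance of the noise. We weaken these conditions and allow a further noise component with arbitrary dependence and no moments. We give a condition on this component that is sufficient for convergence and, if the map is continuous at the solution, also necessary. We then characterize the closed convex sets on which the classical Kushner–Clark condition suffices: it does so exactly when products of projections onto small translates of the set cannot move the solution far. Sets with interior points have this property, whereas for a compact set it can be destroyed by a linear isomorphism close to the identity. For the pointwise bounds used in coefficient identification, imposed in $H^s(D)$ with $D\subset\mathbb R^d$, the property holds if and only if $s>d/2$.

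**2020 Mathematics Subject Classification** 62L20, 47J20, 65K15, 35R30

## 1 Introduction

Let $D\subset\mathbb R^d$ be a smooth bounded domain, and let $f$ be a random source on a probability space $(\Omega,\mathscr F,\mathbb P)$. Consider the recovery of the coefficient $a$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in } D,\qquad u=0\ \text{ on }\partial D, \tag{1}$$

from measurements of $u$. A regularized energy misfit turns this problem into a strongly monotone variational inequality on a closed convex subset $K$ of a Hilbert space $H$: find $\bar u\in K$ with

$$\langle F(\bar u),v-\bar u\rangle\ge0\quad\text{for all }v\in K. \tag{2}$$

Since $F$ can only be sampled, one uses the scheme

$$u_{n+1}=P_K[u_n-\alpha_n(F(u_n)+\omega_n)],\qquad u_0\in K. \tag{3}$$

Hawks, Jadamba, Khan, Sama, and Yang [9, Theorem 1] proved that $u_n\to\bar u$ almost surely if $F$ is strongly monotone, hemicontinuous, and of linear growth, and if, with $\mathscr F_n=\sigma(u_0,\dots,u_n)$,

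$$\|\mathbb E[\omega_n|\mathscr F_n]\|\le c_1\beta_n(1+\|F(u_n)\|),\qquad \mathbb E[\|\omega_n\|^2|\mathscr F_n]\le c_2\Big(1+\frac{\|F(u_n)\|^2}{\delta_n}\Big), \tag{4}$$

$$\sum\alpha_n=\infty,\qquad\sum\alpha_n^2<\infty,\qquad\sum\frac{\alpha_n^2}{\delta_n}<\infty,\qquad\sum\alpha_n\beta_n<\infty. \tag{5}$$

These conditions let the noise grow, but each error must be almost unpredictable from the past. Our aim is to determine what happens when the errors are large and dependent and merely cancel over time.

Two lines of work descending from Robbins and Monro [18] bear on this question. The first uses conditional moments. In Hilbert spaces it includes Hiriart-Urruty [10], Barty, Roy, and Strugarek [2], Rosasco, Villa, and Vũ [19], and Geiersbach and Pflug [7]. For unconstrained problems in $\mathbb R^d$, Karandikar and Vidyasagar [11] treated biased noise with growing variance. In [17], also without constraints, the authors treated martingale differences with a moment of order $p>1$ and steps with $\sum\alpha_n^p<\infty$.

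The second line, due to Kushner and Clark [14], asks only that the sums of $\alpha_n\omega_n$ over time windows of fixed length tend to zero. Wang, Chong, and Kulkarni [22] showed that, under suitable assumptions on the map, this condition is necessary and sufficient for unconstrained schemes in Hilbert space. Projected schemes in $\mathbb R^d$ are treated in [14, 15]. In [4], Borowski and Miasojedow pointed out a gap in the argument of [15] and repaired it for rectangles.

We show that in infinite dimensions the Kushner–Clark condition can fail to give convergence of (3), and we identify exactly when this happens. For strongly monotone maps of linear growth and vanishing nonsummable steps, the results are as follows.

- Theorem 1 gives a noise condition that is sufficient on every $K$, and necessary when $F$ is continuous at $\bar u$. It contains [9, Theorem 1].
- Theorem 2 shows that the Kushner–Clark condition suffices if and only if $K$ is *steady* at $\bar u$, a geometric property of the pair $(K,\bar u)$ alone. It also gives a stronger cancellation condition that works on every $K$.
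- Theorems 3 and 4 examine steadiness for sets with interior points, obstacle sets, strictly convex sets, and pointwise bounds in Sobolev spaces.
- Example 3 shows that no property invariant under linear isomorphisms can replace steadiness, even for compact sets.

There are five sections. Section 2 contains the convergence theory, and Section 3 applies it to the inverse problem. Section 4 gives three examples on the scope and sharpness of the conditions. Section 5 lists some remaining questions.

## 2 Stochastic Approximation for Variational Inequalities with Dependent Noise

Let $H$ be a real Hilbert space, $K\subset H$ a nonempty closed convex set, and $F:K\to H$. We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $N_K(x)$ for the normal cone at $x\in K$. Thus $x=P_K[w]$ if and only if $w-x\in N_K(x)$. Random vectors are strongly measurable. We use the following conditions.

**(B1)** There is $c>0$ with $\|F(u)\|\le c(1+\|u\|)$ on $K$.

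**(B2)** There is $m>0$ with $\langle F(u)-F(v),u-v\rangle\ge m\|u-v\|^2$ on $K$, and (2) has a solution $\bar u$.

**(B3)** The steps $\alpha_n>0$ are deterministic, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

The solution is unique, and it exists automatically when $F$ is hemicontinuous.

Put $n_0=0$, and let $n_{j+1}$ be the least integer for which the block $I_j=\{n_j,\dots,n_{j+1}-1\}$ satisfies $t_j:=\sum_{n\in I_j}\alpha_n\ge1$. Then $t_j\to1$.

**Definition 1** A sequence $x=\{x_n\}$ of numbers or vectors is **negligible** if

$$[x]_j:=\max_{k\in I_j}\Big\|\sum_{n=n_j}^kx_n\Big\|\to0\quad\text{as }j\to\infty .$$

Negligible sequences form a vector space, which contains the sequence of terms of any convergent series. The Kushner–Clark condition for a noise $\{\eta_n\}$ is equivalent to the negligibility of $\{\alpha_n\eta_n\}$. Our noise model is the following.

**(B4)** We have $\omega_n=\xi_n+\eta_n$. For some filtration $\{\mathscr F_n\}$, the iterate $u_n$ is $\mathscr F_n$-measurable and $\xi_n,\eta_n$ are $\mathscr F_{n+1}$-measurable. There are numbers $p>1$ and $\beta_n,\sigma_n\ge0$ with

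$$\|\mathbb E[\xi_n|\mathscr F_n]\|\le\beta_n(1+\|u_n\|),\qquad\mathbb E[\|\xi_n\|^p|\mathscr F_n]\le\sigma_n^p(1+\|u_n\|)^p,$$

where $\{\alpha_n\beta_n\}$ is negligible and $\sum(\alpha_n\sigma_n)^p<\infty$. If $p>2$, then $\{\sigma_n\}$ is also bounded.

Only measurability is required of $\eta_n$. We begin with two lemmas of a standard type.

**Lemma 1** *Assume (B3). Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. If $W_n\ge0$ and $W_{n+1}\le W_n-\alpha_n\phi(W_n)+r_n$ with $\{r_n\}$ negligible, then $W_n\to0$.*

*Proof* Fix $\epsilon>0$ and put $\gamma=\frac12\min\{\epsilon,\phi(\epsilon)\}$. For large $j$, the sum of $r_n$ over any subinterval of $I_j$ is at most $\gamma$. If $W_n\ge\epsilon$ throughout $I_j$, then $W_{n_{j+1}}\le W_{n_j}-\gamma$. Otherwise $W_{n_{j+1}}\le\epsilon+\gamma$. Hence $W_{n_j}\le\epsilon+\gamma$ for all large $j$, and $W_n\le2\epsilon$ for all large $n$. □

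**Lemma 2** *Assume (B3) and (B4). Put $X_n=\alpha_n\xi_n/(1+\|u_n\|)$, and let $w_n$ be $\mathscr F_n$-measurable vectors. Then $\{\|X_n\|^2\}$ is negligible almost surely, and $\{\langle X_n,w_n\rangle\}$ is negligible almost surely on $\{\sup_n\|w_n\|<\infty\}$.*

*Proof* By considering $M^{-1}w_n1_{\{\|w_n\|\le M\}}$ for integers $M\geq 1$, we may assume $\|w_n\|\le1$. Put $s_n=\alpha_n\sigma_n$, $q=\min\{p,2\}$, and $X_n'=X_n1_{\{\|X_n\|\le1\}}$. Since $\mathbb P(\|X_n\|>1)\le s_n^p$, almost surely $X_n=X'_n$ for large $n$. Moreover,

$$\|\mathbb E[X_n'|\mathscr F_n]\|\le\alpha_n\beta_n+s_n^p,\qquad\mathbb E[\|X_n'\|^2|\mathscr F_n]\le s_n^q. \tag{6}$$

The numbers $\gamma_j=\sum_{n\in I_j}s_n^q$ satisfy $\sum\gamma_j^p<\infty$. This is clear for $p\le2$. For $p>2$ it follows from $\gamma_j\le t_j(\sup_n\sigma_n)\max_{n\in I_j}s_n$.

Let $Y_n$ stand for either $\|X_n'\|^2$ or $\langle X_n',w_n\rangle$, so that $|Y_n|\le\|X_n'\|\le1$. By (6), $\{\mathbb E[Y_n|\mathscr F_n]\}$ is negligible. For $Z_n=Y_n-\mathbb E[Y_n|\mathscr F_n]$, Burkholder's inequality [6, Theorem 21.1] gives

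$$\mathbb E\,[Z]_j^{2p}\le C_p\,\mathbb E\Big(\sum_{n\in I_j}\mathbb E[Z_n^2|\mathscr F_n]\Big)^p+C_p\sum_{n\in I_j}\mathbb E|Z_n|^{2p}\le C_p\Big(\gamma_j^p+4^p\sum_{n\in I_j}s_n^p\Big).$$

The right side is summable in $j$, so $[Z]_j\to0$ almost surely. □

To measure the effect of $\eta_n$, we restart at $\bar u$ in each block and freeze the map:

$$y^j_{n_j}=\bar u,\qquad y^j_{n+1}=P_K[y^j_n-\alpha_n(F(\bar u)+\eta_n)]\quad(n\in I_j),\qquad\Delta_j=\max_{n\in I_j}\|y^j_{n+1}-\bar u\|.$$

If $\eta_n=0$ on $I_j$, then $\Delta_j=0$ by (2). If $K=H$, then $\Delta_j\to0$ is the Kushner–Clark condition.

**Theorem 1** *Assume (B1)–(B4).*

*(a) Almost surely on the event $\{\Delta_j\to0\}$, we have $\|u_n-\bar u\|\to0$.*

*(b) If $F$ is norm continuous at $\bar u$, then the events $\{\Delta_j\to0\}$ and $\{\|u_n-\bar u\|\to0\}$ coincide up to a null set.*

*Proof* Put $g_n=F(u_n)-F(\bar u)$. Then

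$$\langle g_n,u_n-\bar u\rangle\ge m\|u_n-\bar u\|^2,\qquad\|g_n\|\le L_n(1+\|u_n\|), \tag{7}$$

with $L_n=c+\|F(\bar u)\|$. About $L_n$ we shall use only that

$$\alpha_nL_n\to0,\qquad\sup_j\sum_{n\in I_j}\alpha_nL_n<\infty. \tag{8}$$

For $n\in I_j$, define the $\mathscr F_n$-measurable quantities

$$e_n=u_n-y_n^j,\qquad\lambda_n=\frac{1+\|u_n\|}{(1+\|e_n\|^2)^{1/2}},\qquad w_n=\frac{\lambda_ne_n}{(1+\|e_n\|^2)^{1/2}},$$

and put $W_n=\log(1+\|e_n\|^2)$ and $W_n^+=\log(1+\|u_{n+1}-y^j_{n+1}\|^2)$. Since $P_K$ is nonexpansive,

$$\|u_{n+1}-y^j_{n+1}\|\le\|e_n-\alpha_n(g_n+\xi_n)\|.$$

Squaring and using the concavity of the logarithm, we obtain

$$W_n^+\le W_n-\frac{2\alpha_n\langle g_n,e_n\rangle}{1+\|e_n\|^2}+r_n,\qquad r_n=2\lambda_n^2\big(\alpha_n^2L_n^2+\|X_n\|^2\big)-2\langle X_n,w_n\rangle. \tag{9}$$

We have $\|w_n\|\le\lambda_n\le\min\{1+\|u_n\|,\,2+\|\bar u\|+\Delta_j\}$. By Lemma 2 and (8), $\{r_n\}$ is therefore negligible almost surely on each of the two events in the theorem.

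(a) From (7) and $\|y_n^j-\bar u\|\le\Delta_j$, we get

$$\langle g_n,e_n\rangle\ge\frac m2\|e_n\|^2-m\Delta_j^2-\Delta_jL_n(1+\|u_n\|).$$

Also, $W_{n+1}=W_n^+$ unless $n$ is the last index of $I_j$. For that index $W_{n+1}\le W_n^++\Delta_j$, because $t\mapsto\log(1+t^2)$ is 1-Lipschitz. Consequently,

$$W_{n+1}\le W_n-m\alpha_n(1-\exp(-W_n))+r_n+2\alpha_n\Delta_j(m\Delta_j+L_n\lambda_n)+\Delta_j1_{\{n=n_{j+1}-1\}}.$$

When $\Delta_j\to0$, the last two terms form negligible sequences. Lemma 1 gives $e_n\to0$, and hence $u_n\to\bar u$.

(b) If $u_n\to\bar u$, then $g_n\to0$ and $W_{n_j}\to0$. Summing (9) within a block gives

$$\max_{n\in I_j}W_n^+\le W_{n_j}+\sum_{n\in I_j}\alpha_n\|g_n\|+[r]_j\to0 .$$

Thus $\max_{n\in I_j}\|u_{n+1}-y^j_{n+1}\|\to0$, and so $\Delta_j\to0$. □

We next ask when $\Delta_j\to0$ follows from cancellation in the noise alone.

**Definition 2** For $x\in K$ and $\delta\ge0$, put

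$$C_\delta(x)=\{P_{K+z_N}\cdots P_{K+z_1}x:\ N\ge1,\ z_1,\dots,z_N\in B_\delta\},\qquad\rho_K(x,\delta)=\sup_{v\in C_\delta(x)}\|v-x\|.$$

The set $K$ is **steady at** $x$ if $\rho_K(x,0+):=\lim_{\delta\downarrow0}\rho_K(x,\delta)=0$.

The set $C_\delta(x)$ contains $x$. Both it and its closure are invariant under each $P_{K+z}$ with $z\in B_\delta$. We record two facts. First, by nonexpansiveness, a nonempty set $C$ invariant under $P_{K+z}$ satisfies

$$\operatorname{dist}(P_{K+z}v,C)\le\operatorname{dist}(v,C)\quad\text{for all }v\in H. \tag{10}$$

Second, since $P_{K+z}v=z+P_K[v-z]$,

$$y\in K,\quad\nu\in N_K(y),\quad z=v-\nu-y\qquad\Longrightarrow\qquad P_{K+z}v=v-\nu. \tag{11}$$

The next lemma shows that noise of arbitrarily slow growth can imitate any such products of projections.

**Lemma 3** *Assume (B1)–(B3). Let $u_0\in K$, $0<\tau_n\to\infty$, and $b_k\in C_{2^{-k}}(\bar u)$ for $k\ge1$. There is a deterministic noise such that $\|\omega_n\|\le\tau_n$, the series $\sum\alpha_n\omega_n$ converges, and $\|u_{l_k}-b_k\|\le2^{-k}$ for some indices $l_1<l_2<\cdots$.*

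*Proof* We construct the noise in stages. At stage $k$, put $\delta=2^{-k}$ and write

$$v_0=\bar u,\qquad v_i=P_{K+z_i}v_{i-1},\qquad v_N=b_k,$$

with $z_i\in B_\delta$. Then $x_i:=v_i-z_i\in K$ and $\nu_i:=v_{i-1}-v_i\in N_K(x_i)$. We have $\|\nu_i\|\le2\delta$, since $v_{i-1}$ is within $\delta$ of $K$. Let $M\ge1$ bound $\|F\|$ on $K\cap B(\bar u,(2N+1)\delta)$, and put $\Lambda=12NM$.

First take $\omega_n=0$ for at least one step. Continue until the current iterate, which we call $x_0$, lies in $B(\bar u,\delta)$, and all remaining indices satisfy $\tau_n\ge M+\Lambda$ and $\alpha_n\le\delta/(4NM)$. This takes finitely many steps, by Theorem 1(a) applied to a noise that is eventually zero.

Now consider the polygonal path from the origin with successive edges

$$x_1-x_0,\ \nu_1,\ x_2-x_1,\ \nu_2,\ \dots,\ x_N-x_{N-1},\ \nu_N .$$

Its length is at most $6N\delta$. Apart from the origin, its vertices are $\bar u-x_0-z_i-\nu_i$ and $\bar u-x_0-z_i$, so it lies in $B_{4\delta}$. Traverse it by increments $h_n$ of length $\Lambda\alpha_n$, shortening the last increment on each edge as needed. Set

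$$\omega_n=-F(u_n)-h_n/\alpha_n,\qquad\text{so that}\qquad u_{n+1}=P_K[u_n+h_n].$$

Along the edge $x_i-x_{i-1}$, the iterates move on the segment from $x_{i-1}$ to $x_i$. Along the edge $\nu_i$, they remain at $x_i$. Hence $\|F(u_n)\|\le M$ and $\|\omega_n\|\le\tau_n$, and the stage ends at $x_N\in B(b_k,\delta)$.

The steps $\alpha_n$ used in the traversal have sum at most $6N\delta/\Lambda+2N\delta/(4NM)=\delta/M$. Every partial sum of $\alpha_n\omega_n$ from the start of the stage therefore has norm at most $5\delta$. Since $\sum_k2^{-k}<\infty$, the full series converges. □

Let

$$\varepsilon_j=\max_{k\in I_j}\Big\|\sum_{n=n_j}^k\alpha_n\eta_n\Big\|,\qquad V_j=\sum_{n\in I_j}\alpha_n\|\eta_n\|.$$

Thus $\varepsilon_j\to0$ is the Kushner–Clark condition. The following is our main result.

**Theorem 2** *Assume (B1)–(B3).*

*(a) For every $K$ and every noise satisfying (B4), $u_n\to\bar u$ almost surely on $\{\varepsilon_jV_j\to0\}$.*

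*(b) If $K$ is steady at $\bar u$, then for every noise satisfying (B4), $u_n\to\bar u$ almost surely on $\{\varepsilon_j\to0\}$.*

*(c) If $K$ is not steady at $\bar u$, then for every $u_0\in K$ and every sequence $0<\tau_n\to\infty$, there is a deterministic noise such that $\|\omega_n\|\le\tau_n$, the series $\sum\alpha_n\omega_n$ converges, and*

$$\limsup_n\|u_n-\bar u\|\ge\rho_K(\bar u,0+)>0 .$$

*In particular, the Kushner–Clark condition guarantees $u_n\to\bar u$ if and only if $K$ is steady at $\bar u$.*

*Proof* For (a) and (b), we show that $\Delta_j\to0$ and apply Theorem 1. Fix $j$ and put $\bar F=F(\bar u)$. For $n_j\le n\le n_{j+1}$, let

$$S_n=\sum_{k=n_j}^{n-1}\alpha_k\eta_k,\qquad v_n=y_n^j+S_n .$$

Then $\|S_n\|\le\varepsilon_j$, $v_{n_j}=\bar u$, and

$$v_{n+1}=P_{K+S_{n+1}}[v_n-\alpha_n\bar F]. \tag{12}$$

Since $\langle\bar F,y_n^j-\bar u\rangle\ge0$, every $b\in H$ satisfies

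$$\|v_n-\alpha_n\bar F-b\|^2\le\|v_n-b\|^2+2\alpha_n\|\bar F\|(\varepsilon_j+\|b-\bar u\|)+\alpha_n^2\|\bar F\|^2. \tag{13}$$

Note also that $\sum_{n\in I_j}\alpha_n^2\to0$.

(a) The vector $\nu_n=v_n-\alpha_n\bar F-v_{n+1}$ belongs to $N_K(y^j_{n+1})$. Its norm is the distance from $y_n^j-\alpha_n(\bar F+\eta_n)$ to $K$, which is at most $\alpha_n\|\bar F+\eta_n\|$. Normality gives $\langle\nu_n,v_{n+1}-\bar u\rangle\ge-\varepsilon_j\|\nu_n\|$, and hence

$$\|v_{n+1}-\bar u\|^2\le\|v_n-\alpha_n\bar F-\bar u\|^2+2\varepsilon_j\|\nu_n\|.$$

Using (13) with $b=\bar u$ and summing, we find

$$\Delta_j\le\varepsilon_j+\Big(2\varepsilon_jV_j+4t_j\|\bar F\|\varepsilon_j+\|\bar F\|^2\sum_{n\in I_j}\alpha_n^2\Big)^{1/2}.$$

Since $\varepsilon_j^2\le\varepsilon_jV_j$, the right side tends to zero when $\varepsilon_jV_j\to0$.

(b) Put $C=C_{\varepsilon_j}(\bar u)$ and $\rho_j=\rho_K(\bar u,\varepsilon_j)$. Steadiness gives $\rho_j\to0$. Combining (10), (12), and (13), and taking the infimum over $b\in C$, we obtain for large $j$

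$$\operatorname{dist}(v_{n+1},C)^2\le\operatorname{dist}(v_n,C)^2+2\alpha_n\|\bar F\|(\varepsilon_j+\rho_j)+\alpha_n^2\|\bar F\|^2 .$$

As $v_{n_j}\in C\subset B(\bar u,\rho_j)$, it follows that

$$\Delta_j\le\varepsilon_j+\rho_j+\Big(2t_j\|\bar F\|(\varepsilon_j+\rho_j)+\|\bar F\|^2\sum_{n\in I_j}\alpha_n^2\Big)^{1/2}\to0 .$$

(c) Choose $b_k\in C_{2^{-k}}(\bar u)$ with $\liminf_k\|b_k-\bar u\|\ge\rho_K(\bar u,0+)$, and apply Lemma 3. □

We now test steadiness on broad classes of sets. Let $E$ be the closed linear span of $K-K$. Call $K$ **solid** if $x_0+(E\cap B_r)\subset K$ for some $x_0$ and some $r>0$. Convex sets with interior points and finite-dimensional convex sets are solid.

**Theorem 3** *(a) If $K$ is solid, then $\rho_K(x,\delta)=O(\delta)$ as $\delta\downarrow0$, for every $x\in K$.*

*(b) Suppose that $K$ is not solid and that $K+R\subset K$ for a convex cone $R$ with $R-R$ dense in $E$. Then $\rho_K(x,\delta)=\infty$ for all $x\in K$ and $\delta>0$.*

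*(c) Suppose that $K$ is not solid and that no nonzero vector of $E$ is normal to $K$ at two distinct points. Then $K$ is steady at no more than one point.*

*Proof* (a) For $\delta\le r$, the point $b=x+(\delta/r)(x_0-x)$ satisfies $b+(E\cap B_\delta)\subset K$. Hence $P_{K+z}(b+w)=b+P_{E^\perp}z$ for $z\in B_\delta$ and $w\in E^\perp$. The set $b+(E^\perp\cap B_\delta)$ is therefore invariant, and (10) gives

$$\rho_K(x,\delta)\le2\|x-b\|+\delta=(1+2\|x-x_0\|/r)\,\delta .$$

(b), (c) Suppose that $\rho:=\rho_K(x,\delta)<\infty$ for some $\delta>0$. Take $z_1,\dots,z_N\in E\cap B_\delta$ and put $\Pi=P_{K+z_N}\cdots P_{K+z_1}$. A nonexpansive map of $H$ with a bounded orbit has a fixed point [5], and the Cesàro means of the orbit then converge weakly to a fixed point [1]. Thus $\Pi$ has a fixed point $v\in B(x,\rho)$. Put

$$v_0=v,\qquad v_i=P_{K+z_i}v_{i-1},\qquad\nu_i=v_{i-1}-v_i\in E\cap N_K(v_i-z_i).$$

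Let $v'$ be any fixed point of $\Pi$, with corresponding $v_i'$ and $\nu_i'$. Firm nonexpansiveness gives

$$\|v_i-v_i'\|^2\le\|v_{i-1}-v_{i-1}'\|^2-\|\nu_i-\nu_i'\|^2 .$$

Summing around the cycle yields $\nu_i=\nu_i'$, and so $v_i-v_i'=v-v'$, for all $i$.

In case (b), take only vectors of the form $z_i=a_i-a_i'$ with $a_i,a_i'\in R$. The point $v'=x+\sum_ia_i$ lies in every $K+z_i$, so $\nu_i=\nu_i'=0$.

In case (c), suppose that $K$ is steady at two points $x\ne x'$. Choose $\delta$ so small that $B(x,\rho_K(x,\delta))$ and $B(x',\rho_K(x',\delta))$ are disjoint, and take $v'$ in the second ball. Then $\nu_i$ is normal to $K$ at two distinct points, so again $\nu_i=0$.

In both cases $v\in\bigcap_i(K+z_i)$. Hence the weakly compact sets $B(x,\rho)\cap(K+z)$ have the finite intersection property as $z$ ranges over a dense subset of $E\cap B_\delta$. A common point $x_0$ satisfies $x_0+(E\cap B_\delta)\subset K$, because $K$ is closed. This contradicts the assumption that $K$ is not solid. □

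Part (b) covers obstacle sets $\{u\in L^2(D):u\ge\psi\}$ with $\psi\in L^2(D)$. On these sets the iterates of Theorem 2(c) are unbounded. Part (c) covers infinite-dimensional compact ellipsoids.

Two special cases of the convergence results deserve to be stated.

**Corollary 1** *Assume (B1), (B2), (4), and (5), with $\mathscr F_n=\sigma(u_0,\dots,u_n)$ and $F(u_n)$ measurable with respect to $\mathscr F_n$. Then $u_n\to\bar u$ almost surely. The condition $\sum\alpha_n\beta_n<\infty$ can be weakened to negligibility of $\{\alpha_n\beta_n\}$, which holds whenever $\beta_n\to0$.*

*Proof* The noise need not be $\mathscr F_{n+1}$-measurable, so we replace it by $\xi_n=\mathbb E[\omega_n|\mathscr F_{n+1}]$. This is well defined because $\omega_n/(1+\|u_n\|)$ is integrable, and it preserves (4).

The replacement also preserves the iterates. Let $x=u_n-\alpha_n(F(u_n)+\omega_n)$, $\tilde x=\mathbb E[x|\mathscr F_{n+1}]$, and $\tilde u=P_K[\tilde x]$. Condition the inequality $\langle x-u_{n+1},\tilde u-u_{n+1}\rangle\le0$ on $\mathscr F_{n+1}$, and add $\langle\tilde x-\tilde u,u_{n+1}-\tilde u\rangle\le0$. This gives $\tilde u=u_{n+1}$.

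Now (B4) holds with $\eta_n=0$, $p=2$, $\sigma_n^2=c_2(1+c^2/\delta_n)$, and $c_1(1+c)\beta_n$ in place of $\beta_n$. Since $\Delta_j=0$, Theorem 1 applies. □

**Corollary 2** *Assume (B3), and let $\bar u$ solve (2). Let $G_n:K\to H$ be $m$-strongly monotone maps with $\|G_n(u)-G_n(\bar u)\|\le L_n(1+\|u\|)$, and put $\eta_n=G_n(\bar u)-F(\bar u)$. Let $u_{n+1}=P_K[u_n-\alpha_nG_n(u_n)]$.*

*(a) Suppose that (8) holds. Then $u_n\to\bar u$ if $\varepsilon_jV_j\to0$, or if $\varepsilon_j\to0$ and $K$ is steady at $\bar u$.*

*(b) Let the $G_n$ be random and $\alpha_n=\alpha/(n+1)$. If $\{(\eta_n,L_n)\}$ is stationary, ergodic, and integrable, with $\mathbb E\eta_0=0$, then $u_n\to\bar u$ almost surely, for every $K$.*

*Proof* (a) The vectors $g_n=G_n(u_n)-G_n(\bar u)$ satisfy (7), and $G_n(u_n)=F(\bar u)+g_n+\eta_n$. The proof of Theorem 1(a) thus applies with $\xi_n=0$. The bounds on $\Delta_j$ in the proof of Theorem 2 use only (2).

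(b) If the averages $\mu_n=n^{-1}\sum_{k<n}x_k$ of a sequence tend to zero, then $\alpha_nx_n=\alpha(\mu_{n+1}-\mu_n)+\alpha_n\mu_n$ is negligible. By the pointwise ergodic theorem for Bochner integrable sequences [13], this applies almost surely to $\eta_n$, to $\|\eta_n\|-\mathbb E\|\eta_0\|$, and to $L_n-\mathbb EL_0$. Hence $\varepsilon_j\to0$, $\{V_j\}$ is bounded, and (8) holds. □

*Remark 1* The conditions on $\xi_n$ follow [2, 9, 11] for $p=2$ and [17] for other $p$. The papers [4, 11, 17] allow drifts that are not strongly monotone, so we extend their noise conditions only within our class of maps. Recursion (12) is a perturbed form of Moreau's catching-up algorithm [16]. The estimate behind Theorem 2(a) is a discrete version of Tanaka's inequality [20], and Theorem 3(a) reflects the known continuity of the play operator on sets with interior points [12]. A related equicontinuity property for classes of convex sets in $\mathbb R^n$ was studied by Vladimirov [21], and bounded products of projections onto polyhedra are treated in [3]. To our knowledge, the criterion in Theorem 1, the equivalence in Theorem 2, and the negative results on steadiness are new.

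## 3 Stochastic Approximation for Inverse Problems with Dependent Data

We return to the identification of a deterministic coefficient in (1).

### 3.1 Variational Formulation

Fix $s\ge0$ and $0<k_0<k_1$. Let $H=H^s(D)$, with any equivalent Hilbert norm, and let

$$\mathbb A=\{a\in H:\ k_0\le a\le k_1\ \text{a.e. in }D\}.$$

For $f\in H^{-1}(D)$, let $u_f(a)\in H_0^1(D)$ solve (1). Given data $z\in H^1_0(D)$ and $\kappa>0$, the regularized modified output least-squares functional of [8, 9] is

$$\frac12\int_Da|\nabla(u_f(a)-z)|^2\,dx+\frac\kappa2\|a\|^2 .$$

For $s>d/2$, the space $H$ embeds in $L^\infty(D)$, and the gradient $G(a;f,z)\in H$ is given by

$$\langle G(a;f,z),b\rangle=\kappa\langle a,b\rangle+\frac12\int_Db\,\big(|\nabla z|^2-|\nabla u_f(a)|^2\big)\,dx .$$

The following facts are essentially in [8]. We include the proof to display the constants.

**Lemma 4** *Let $s>d/2$. On $\mathbb A$, the map $G(\cdot\,;f,z)$ is $\kappa$-strongly monotone and Lipschitz with constant $C(1+\|f\|_{H^{-1}}^2)$, where $C$ does not depend on $f$ or $z$.*

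*Proof* The function $u_f(a)$ minimizes $\frac12\int_Da|\nabla v|^2\,dx-f(v)$ over $H_0^1(D)$. Compare it with $u_f(b)$, interchange $a$ and $b$, and add. This gives

$$\int_D(a-b)\big(|\nabla u_f(a)|^2-|\nabla u_f(b)|^2\big)\,dx\le0,$$

which proves strong monotonicity. The Lipschitz bound follows from the embedding and the energy estimates

$$\|\nabla u_f(a)\|_{L^2}\le k_0^{-1}\|f\|_{H^{-1}},\qquad\|\nabla(u_f(a)-u_f(b))\|_{L^2}\le k_0^{-2}\|f\|_{H^{-1}}\|a-b\|_{L^\infty}.\qquad\square$$

For $s>d/2$ and random $f\in L^2(\Omega,H^{-1}(D))$ and $z\in L^2(\Omega,H^1_0(D))$, the map $F=\mathbb E\,G(\cdot\,;f,z)$ is therefore strongly monotone and Lipschitz. Let $\bar a$ be the unique solution of (2) on $\mathbb A$. Given samples $(f_n,z_n)$, the scheme reads

$$a_{n+1}=P_{\mathbb A}[a_n-\alpha_nG(a_n;f_n,z_n)],\qquad a_0\in\mathbb A. \tag{14}$$

### 3.2 The Critical Smoothness

**Theorem 4** *The set $\mathbb A$ is steady at every point if $s>d/2$, and at no point if $s\le d/2$. Moreover, under (B3), the following hold.*

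*(a) Let $s>d/2$, and let $(f_n,z_n)$ be any samples for which $L_n=1+\|f_n\|^2_{H^{-1}}$ satisfies (8). If $\{\alpha_n(G(\bar a;f_n,z_n)-F(\bar a))\}$ is negligible, then the iterates (14) converge to $\bar a$ in $H$. If $\bar a$ is an interior point of $\mathbb A$, this condition is also necessary.*

*(b) Let $s\le d/2$, and let $F:\mathbb A\to H$ be any map satisfying (B1) and (B2). For every initial point and every sequence $0<\tau_n\to\infty$, there is a deterministic noise such that $\|\omega_n\|\le\tau_n$, the series $\sum\alpha_n\omega_n$ converges, and every point of $\mathbb A$ is a strong cluster point of (3).*

*Proof* Let $s>d/2$. The constant $(k_0+k_1)/2$ is an interior point of $\mathbb A$, so Theorem 3(a) gives steadiness. Sufficiency in (a) follows from Lemma 4 and Corollary 2(a).

For necessity, write $G_n=G(\cdot\,;f_n,z_n)$. If $\bar a$ is interior and $a_n\to\bar a$, then $F(\bar a)=0$ and the projection is eventually inactive. For large $n$,

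$$\alpha_nG_n(\bar a)=a_n-a_{n+1}-\alpha_n(G_n(a_n)-G_n(\bar a)).$$

The right side is negligible by Lemma 4 and (8).

Now let $s\le d/2$. We prove that

$$\mathbb A\subset\overline{C_\delta(a)}\quad\text{for all }a\in\mathbb A\text{ and }\delta>0. \tag{15}$$

Fix $x\in\mathbb A$ and put $r=\delta/2$.

*Step 1. For each nonzero $h\in H$, there is $y\in\mathbb A\cap B(x,r/2)$ with $y+h\notin\mathbb A$.* Suppose that $\{h>0\}$ has positive measure. Otherwise use $\{h<0\}$ and replace $k_1$ by $k_0$ below. Choose $q\in D$ such that every neighborhood of $q$ meets this set in positive measure. Let $\chi\in C_c^\infty(D)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $q$. For a sufficiently fine mollification $\tilde x$ of $x$, the function $x'=(1-\chi)x+\chi\tilde x$ lies in $\mathbb A\cap B(x,r/4)$ and is smooth near $q$.

As $t\downarrow0$, the functions $\chi_t=\chi(q+(\cdot-q)/t)$ have supports shrinking to $q$, and $\|\chi_t\|^2=O(t^{d-2s})=O(1)$. Hence $\chi_t(k_1-x')$ is bounded in $H$ and tends to zero in $L^2(D)$, so it tends weakly to zero in $H$. By Mazur's lemma, some finite convex combination $\varphi$ of the $\chi_t$ satisfies $\|\varphi(k_1-x')\|\le r/4$. The function $y=x'+\varphi(k_1-x')$ belongs to $\mathbb A\cap B(x,r/2)$ and equals $k_1$ near $q$. Thus $y+h\notin\mathbb A$.

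*Step 2. The finite sums of normals to $\mathbb A$ at points of $\mathbb A\cap B(x,r)$ are dense in $H$.* These sums form a convex cone. If it is not dense, separation gives $h$ with $\|h\|=r/2$ and $\langle\nu,h\rangle\le0$ for all these normals. Take $y$ from Step 1. Then $y'=P_{\mathbb A}[y+h]$ lies in $B(x,r)$, and $\nu=y+h-y'$ is a nonzero normal at $y'$. But

$$\|\nu\|^2=\langle\nu,y-y'\rangle+\langle\nu,h\rangle\le0,$$

a contradiction.

*Step 3.* Let $\psi=\operatorname{dist}(\cdot,C_\delta(a))$. By (10) and (11), $\psi(v-\nu)\le\psi(v)$ whenever $\nu$ is one of these normals and $v-\nu\in B(x,r)$. Let $h=\nu_1+\dots+\nu_N$ be a sum of such normals with $\|h\|<r$. Starting at $x+h$, subtract $\nu_1/l,\dots,\nu_N/l$ in turn, and repeat this $l$ times. For large $l$ all intermediate points lie in $B(x,r)$, so $\psi(x)\le\psi(x+h)$.

By Step 2 and continuity, $x$ is a local minimizer of $\psi$. A distance function on $H$ has no local minimum of positive value. Hence $\psi(x)=0$, which proves (15).

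By (15), $\mathbb A$ is nowhere steady. Since $H$ is separable, (15) also lets us choose $b_k\in C_{2^{-k}}(\bar u)$ so that every point of $\mathbb A$ is a cluster point of $\{b_k\}$. Lemma 3 now gives (b). □

Part (a) requires no independence and no bound on the measurements $z_n$. By the proof of Corollary 2(b), it covers stationary ergodic samples with the law of $(f,z)$ when $\alpha_n=\alpha/(n+1)$. The computations in [9] use the $H^1$ norm on an interval, which falls under (a). The same norm falls under (b) when $d\ge2$. We state (b) for a general map because, for $s\le d/2$, the gradient $G$ need not belong to $H$ without further regularity of the data.

## 4 Examples

The first example lies outside the scope of (4) and (5). The other two concern sharpness.

*Example 1* Let $\alpha_n=1/(n+1)$ and $\omega_n=\eta_n=(-1)^n(n+1)^\gamma\zeta$, where $0\le\gamma<1$ and $\zeta$ is any random vector. Even for a deterministic $\zeta\ne0$, the conditional bias does not tend to zero. Here $\varepsilon_j=O(n_j^{\gamma-1})$ and $V_j=O(n_j^\gamma)$ on each sample path. Under (B1) and (B2), Theorem 2 gives convergence on every $K$ if $\gamma<1/2$, and for all $\gamma<1$ if $K$ is steady at $\bar u$.

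*Example 2* The condition $\varepsilon_jV_j\to0$ in Theorem 2(a) cannot be relaxed to $\varepsilon_j\to0$ together with $\varepsilon_jV_j\le2\theta$, for any $\theta>0$.

Let $K$ be the nonnegative cone of $\ell^2$, with unit vectors $e_i$, and let $F(u)=u$, so that $\bar u=0$. Take any steps satisfying (B3) with $\alpha_n\le1/2$. Put $N_j=\lfloor|I_j|/2\rfloor$ and $r_j=(\theta/N_j)^{1/2}$. On $I_j$, let $\alpha_n\eta_n$ run through

$$r_je_1,\ -r_je_1,\ \dots,\ r_je_{N_j},\ -r_je_{N_j},$$

followed by zero if an index remains, and let $\xi_n=0$. Then $\varepsilon_j=r_j\to0$ and $\varepsilon_jV_j=2\theta$. After the step with $-r_je_i$, the $i$th coordinate of the iterate is at least $r_j$. In the rest of the block it is only multiplied by factors $1-\alpha_n$. Hence

$$\|u_{n_{j+1}}\|\ge\sqrt\theta\prod_{n\in I_j}(1-\alpha_n)\to\sqrt\theta\,\exp(-1)>0 .$$

*Example 3* *For every $\theta\in(0,1/2]$, there are a compact convex set $Q\subset\ell^2$ containing $0$ and a linear isomorphism $T$ with $\|T-I\|\le\theta$, such that $Q$ is steady at every point and $K=T^{-1}Q$ is not steady at $0$.*

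Thus steadiness cannot be characterized by a property of tangent cones, interior points, or compactness that is preserved by isomorphisms. The example also shows that a steady set need not be solid.

*Construction.* Let $M$ be a power of $2$ with $\theta\sqrt M\ge8$. Let $U$ be an orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$, that is, a normalized Hadamard matrix. Write $\ell^2=\bigoplus_{k\ge1}H_k$, where $H_k=\mathbb R^M$ has basis $e_i^k$, and put

$$Q=\{x:\|x^k\|_\infty\le2^{-k}\text{ for all }k\},\qquad(Tx)^k=x^k-\theta Ux^{k+1}.$$

Then $\|T-I\|\le\theta$ and $\|T^{-1}\|\le2$.

*The set $Q$ is steady.* For each $\epsilon>0$, it is an orthogonal product $Q'\times Q''$ with $Q'$ finite-dimensional and $\operatorname{diam}Q''\le\epsilon$. Projections act on each factor separately, so $\rho_Q(x,\delta)\le\rho_{Q'}(x',\delta)+\epsilon+\delta$ for $x=(x',x'')\in Q$. Theorem 3(a) gives the claim.

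*The set $K$ is not steady at $0$.* It is defined by the constraints

$$|\langle g_i^k,x\rangle|\le2^{-k},\qquad g_i^k=T^*e_i^k=e_i^k-\theta a_i^k,$$

where $a_i^k\in H_{k+1}$ is the $i$th row of $U$. Let $K_k$ be the set of points of $H_1\oplus\dots\oplus H_k$ that satisfy all the constraints strictly. Then $K_k\subset K_{k+1}$, and $\|x^k\|_\infty<2^{-k}$ on $K_k$. Fix $\delta>0$ and put $C=\overline{C_\delta(0)}$. We prove the following statement by downward induction on $k$:

$$(\mathrm P_k)\qquad v\in K_k\cap C,\quad v'\in K_k,\quad v'-v\in H_k\qquad\Longrightarrow\qquad v'\in C .$$

Suppose first that $2^{-k}\le\delta/16$, and let $l\ge k$. By moving along $T^{-1}e_i^l$, we see that every point of $K$ is within $\delta/4$ of each of the two faces of $K$ on which $\langle g_i^l,\cdot\rangle=\pm2^{-l}$. By (11), from any point of $C$ within $\delta/2$ of $K$, a step of length at most $\delta/4$ along $\pm g_i^l$ stays in $C$.

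The vectors $g_i^l$ with $l\ge k$ span a dense subspace of $\bigoplus_{l\ge k}H_l$, because $T^*$ maps this space onto itself by the Neumann series. Let $h$ be in their span, with $\|v+h-v'\|<\delta/4$. The segment $[v,v+h]$ is within $\delta/4$ of $K$. Following it by small cyclic steps, as in Step 3 of the proof of Theorem 4, gives $v+h\in C$. Since $C$ is closed, $(\mathrm P_k)$ follows.

Now assume $(\mathrm P_{k+1})$. The set $K_k\cap(v+H_k)$ is convex and open in $v+H_k$. Any two of its points are therefore joined within it by finitely many steps $\pm te_i^k$ with $0<t\le\min\{\delta/4,2^{-k-1}\}$. Since $K_k$ and $C$ are symmetric about $0$, it is enough to treat $v'=v+te_i^k$.

Write $g=g_i^k$ and $a=a_i^k$, and put

$$\mu=\theta^{-1}(v_i^k+2^{-k}-t),\qquad b=v+\mu a,\qquad b'=b+tg=v'+(\mu-\theta t)a .$$

We claim that $b,b'\in K_{k+1}$. Both $|\mu|$ and $|\mu-\theta t|$ are at most $2^{1-k}/\theta$, so the coordinates of $b$ and $b'$ in $H_{k+1}$ have modulus at most $2^{-k-2}$. The numbers

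$$\langle g,b\rangle=-2^{-k}+t,\qquad\langle g,b'\rangle=-2^{-k}+(2+\theta^2)t$$

lie in $(-2^{-k},2^{-k})$. All remaining constraints are unchanged by adding multiples of $a$, since the rows of $U$ are orthogonal. This proves the claim.

By $(\mathrm P_{k+1})$, we have $b\in C$. The point $y=b-tT^{-1}e_i^k$ lies in $K$ and satisfies $\langle g,y\rangle=-2^{-k}$, so $-tg\in N_K(y)$. Since $\|b'-y\|\le4t\le\delta$, (11) gives $b'\in C$. A second use of $(\mathrm P_{k+1})$ gives $v'\in C$, which completes the induction.

Finally, $(\mathrm P_1)$ with $v=0$ shows that $C$ contains $\{x\in H_1:\|x\|_\infty<1/2\}$. Hence $\rho_K(0,\delta)\ge\sqrt M/2$ for every $\delta>0$. □

## 5 Concluding Remarks

For strongly monotone maps of linear growth and vanishing nonsummable steps, the geometry of the constraint set at the solution decides whether the Kushner–Clark condition guarantees convergence. For pointwise bounds in $H^s(D)$, the dividing line is the embedding into $L^\infty(D)$.

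The noise in our negative results is constructed for the problem at hand, and a particular random noise may be harmless on a set that is not steady. It would be useful to evaluate the condition of Theorem 1 for specific long-memory models. Every finite element discretization of $\mathbb A$ is steady by Theorem 3(a), so another question is how $\rho_K$ depends on the mesh when $s\le d/2$. We have not studied convergence rates or maps that are merely monotone.
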